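\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\hG}{\widehat{\bG}}
\newcommand{\hM}{\widehat{\bM}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\ve}{\varepsilon}
\newcommand{\trho}{\widetilde{\rho}}
\newcommand{\tdet}{\mathrm{det}}
\newcommand{\norm}[1]{\|#1\|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Online Regression while Learning the Metric:\\ A Short Proof without Eigenvector Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

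\begin{abstract}
Kuzborskij and Cesa-Bianchi (2017) bounded the regret of a nonparametric online algorithm that learns its metric by estimating the gradient outer product matrix $\bG$ of the regression function. We give a short proof of their theorem, for the same algorithm and under the same hypotheses. Their perturbation analysis of the estimated eigenvectors is replaced by one observation: the regularized estimate lies between $\bG$ and $(1+1/d)\bG$ in the semidefinite order. The resulting bound has explicit constants, has no term for poorly separated eigenvalues, and grows at the rate given by the effective rank of $\bG$ itself.
\end{abstract}

\section{Introduction}
In online regression a learner meets examples one at a time. It must commit to a guess $\widehat y_t$ after seeing the instance $\bx_t\in\mathbb{R}^d$ and before seeing the label $y_t$. With $\ell_t(y)=(y-y_t)^2$, its regret against a function $f$ after $T$ rounds is
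\[
 R_T(f)=\sum_{t=1}^T\Big(\ell_t(\widehat y_t)-\ell_t\big(f(\bx_t)\big)\Big)~.
\]
The method of Hazan and Megiddo~\cite{HM} covers the instances with small balls and keeps one predictor per ball. Against Lipschitz functions this gives regret of order $T^{d/(1+d)}$ (logarithmic factors are suppressed in this section). Kuzborskij and Cesa-Bianchi~\cite{KC} replaced the balls by the ellipsoids of a matrix $\bM$ with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_d>0$ and eigenvectors $\bv_j$. They obtained regret of order
\begin{equation}\label{eq:fixed}
 \left(\sqrt{\tdet_\kappa(\bM)}+\sqrt{\sum_{j=1}^d\frac{\norm{\nabla_{\bv_j}f}_\infty^2}{\lambda_j}}\right)T^{\frac{\rho_T(\bM)}{1+\rho_T(\bM)}}~.
\end{equation}
The effective rank $\rho_T(\bM)\le d$ is small when the spectrum decays quickly, $\tdet_\kappa(\bM)\le1$ is a product of leading eigenvalues, and $\norm{\nabla_{\bv}f}_\infty$ is the largest slope of $f$ in direction $\bv$.

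Their main result~\cite[Theorem~2]{KC} concerns i.i.d.\ data with regression function $f_0$. The desired metric is $\bG=\mathbb{E}\big[\nabla f_0(\bX)\nabla f_0(\bX)^\top\big]$, with eigenvalues $\mu_1\ge\dots\ge\mu_d$ and eigenvectors $\bu_j$. As $\bG$ is unknown, the algorithm is restarted from time to time with a regularized estimate of it. The theorem states that for every $\Delta>0$, with high probability, $R_T(f_0)$ is at most of order
\begin{equation}\label{eq:old}
 \left(1+\sqrt{\sum_{j=1}^d\frac{\big(\norm{\nabla_{\bu_j}f_0}_\infty+\norm{\nabla_{V_\Delta^\perp}f_0}_\infty\big)^2}{\mu_j/\mu_1}}\right)T^{\frac{\trho_T}{1+\trho_T}}~.
\end{equation}
Here $\trho_T\ge\rho_T(\bG)$ is an effective rank inflated by the estimation error, and $V_\Delta^\perp$ consists of the $\bu_j$ with $|\mu_j-\mu_k|<\Delta$ for some $k\ne j$. The hidden constants depend, among other things, on $d$, $\mu_d$, the estimation rate, and $1/\Delta$.

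We prove~\eqref{eq:old} by showing that the regret of the same algorithm is at most of order
\begin{equation}\label{eq:new}
 \left(1+\sqrt{\sum_{j=1}^d\frac{\norm{\nabla_{\bu_j}f_0}_\infty^2}{\mu_j/\mu_1}}\right)T^{\frac{\rho_T(\bG)}{1+\rho_T(\bG)}}~.
\end{equation}
Apart from the determinant, this is what~\eqref{eq:fixed} gives to a learner who knows $\bG$.

The original proof applies~\eqref{eq:fixed} in the eigenbasis of the estimate and then has to return to the eigenbasis of $\bG$. It does so with a first-order expansion of each eigenvector, a case distinction between separated and clustered eigenvalues, and a Parseval argument for the clustered ones. A separate calculus lemma deals with the effective rank.

None of these steps is needed. The bound for a fixed metric involves the matrix essentially through two numbers, a Lipschitz constant and an effective rank, and both are controlled by the semidefinite order. If $\bG\preceq\bM\preceq c\,\bG$, then passing from $\bG$ to $\bM$ multiplies the Lipschitz constant by at most $\sqrt c$. It affects the effective rank no more than multiplying the horizon by $c^{d/2}$. For $c=1+1/d$ the latter factor is below $\sqrt e$, and this much slack is available for free, because each run of the algorithm occupies at most about half of the elapsed time. We also prove~\eqref{eq:fixed} from scratch, so that no lemma proved in~\cite{KC} is used.

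\section{Related works}
Optimal rates for online nonparametric regression were determined in~\cite{RS} and attained constructively in~\cite{GG}. The simpler method of~\cite{HM} has been made adaptive to the intrinsic dimension~\cite{KO}, to the metric~\cite{KC}, and to local regularity~\cite{KC20}. The estimator of $\bG$ used in~\cite{KC} is due to~\cite{TWKS}. More recent uses of gradient outer products, such as~\cite{YXKH,KHTM}, concern batch estimation. We know of no proof of~\eqref{eq:old} other than the original one.

The algorithms and the effective rank studied here are those of~\cite{KC}, and the regret decomposition behind Theorem~\ref{thm:fixed} comes from~\cite{HM,KC}. Our tools are classical. Lemma~\ref{lem:pack} is the usual volume argument; see~\cite{DPP} for sharper results on ellipsoids. Lemma~\ref{lem:mean} is the known logarithmic regret of running averages~\cite{CL}, which we derive from Welford's recursion~\cite{W}. Two-sided semidefinite bounds are a standard way of comparing matrices, for instance in spectral sparsification~\cite{ST}. The closest precedent for our viewpoint is in gradient-based dimension reduction, where~\cite{ZCLSM} and~\cite[Remark~3.5]{LZMW} avoid spectral gaps by bounding the objective of interest rather than the angles between eigenspaces. Our contribution is to bring this viewpoint to the regret analysis, through Lemma~\ref{lem:compare} and its use with the doubling schedule.

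\paragraph{Preliminaries and notation.}
As in~\cite{KC}, instances lie in the Euclidean unit ball $\sX\subset\mathbb{R}^d$ and labels lie in $[0,1]$. For a set $V$ of vectors, $\norm{\nabla_Vf}_\infty$ is the supremum of $|\nabla f(\bx)^\top\bv|$ over $\bx\in\sX$ and unit vectors $\bv$ in the span of $V$ (zero if $V$ is empty). For symmetric matrices, $\bM\preceq\bM'$ means that $\bM'-\bM$ is positive semidefinite. By the Courant--Fischer formula, the $j$-th largest eigenvalue of $\bM$ is then at most that of $\bM'$, for every $j$.

Let $\bM$ be positive definite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $\bv_j$. Put $\norm{\bx}_{\bM}=\sqrt{\bx^\top\bM\bx}$, $\tdet_k(\bM)=\lambda_1\cdots\lambda_k$, and $\lambda_{d+1}=0$. The \emph{effective rank} is
\begin{equation}\label{eq:rank}
 \rho_t(\bM)=\min\Big\{r\in\{1,\dots,d\}\,:\,\lambda_{r+1}/\lambda_1<t^{-\frac2{1+r}}\Big\}~.
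\end{equation}
The inequality in~\eqref{eq:rank} is the condition written $\kappa(r,t)\le r$ in~\cite{KC}. It gets harder to satisfy as $t$ grows, so $\rho_t(\bM)$ is nondecreasing in $t$.

Let $L(f,\bM)$ be the Lipschitz constant of $f$ on $\sX$ for the norm $\norm{\cdot}_{\bM/\lambda_1}$. Neither $\rho_t(\bM)$ nor $L(f,\bM)$ changes when $\bM$ is rescaled. If $f$ is differentiable, the mean value theorem gives
$f(\bx)-f(\bx')=\sum_j\big(\nabla f(\bz)^\top\bv_j\big)\,\bv_j^\top(\bx-\bx')$
for some $\bz\in\sX$. Cauchy--Schwarz with weights $\lambda_j/\lambda_1$ then yields, as in~\cite{KC},
\begin{equation}\label{eq:lip}
 L(f,\bM)\le\sqrt{\sum_{j=1}^d\frac{\norm{\nabla_{\bv_j}f}_\infty^2}{\lambda_j/\lambda_1}}~.
\end{equation}

\section{Online regression with a fixed metric}\label{sec:fixed}
Algorithm~\ref{alg} is the base algorithm of~\cite{KC}.\footnote{We correct two misprints in its pseudocode: $y_t$ for $\widehat y_t$ in the default prediction, and $s$ for $t$ when a center is created. The analysis also covers the variant in which a new list starts as $\{t\}$, since Lemma~\ref{lem:mean} allows any first prediction.} It stores some instances as centers, each with a list of rounds, and predicts with the average label on the list of the nearest center.

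\begin{algorithm}[h]
\caption{Regression with ellipsoid packing~\cite{KC}}\label{alg}
\begin{algorithmic}[1]
\Require Positive definite $\bM$ with $\lambda_1=1$.
\State $S\gets\{1\}$, $J_1\gets\varnothing$ \Comment{The first instance is a center}
\For{$t=1,2,\dots$}
\State Receive $\bx_t$ and set $\ve_t\gets t^{-1/(1+\rho_t(\bM))}$
\State Choose $s\in S$ minimizing $\norm{\bx_t-\bx_s}_{\bM}$
\State Predict the average of the labels indexed by $J_s$ (or $\frac12$ if $J_s=\varnothing$), then receive $y_t$
\State \textbf{if} $\norm{\bx_t-\bx_s}_{\bM}\le\ve_t$ \textbf{then} add $t$ to $J_s$ \textbf{else} add $t$ to $S$ and set $J_t\gets\varnothing$
\EndFor
\end{algorithmic}
\end{algorithm}

The regret has two sources. Each center costs a logarithmic amount for learning a constant, and each round costs a multiple of $\ve_t$ for treating $f$ as constant near a center.

\begin{theorem}[Fixed metric]\label{thm:fixed}
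Run Algorithm~\ref{alg} for $T$ rounds on any data sequence. Let $\rho=\rho_T(\bM)$, and let $\kappa$ be the number of eigenvalues of $\bM$ that are at least $\ve_T^2$. Then every Lipschitz $f:\sX\to[0,1]$ satisfies
\[
 R_T(f)\le\Big(3^d(2+\ln T)\sqrt{\tdet_\kappa(\bM)}+4L(f,\bM)\Big)\,T^{\frac\rho{1+\rho}}~.
\]
\end{theorem}

With~\eqref{eq:lip}, this gives~\eqref{eq:fixed}. The theorem rests on two elementary lemmas, and the three short proofs are in Appendix~\ref{app:proofs}.

\begin{lemma}[Counting separated points]\label{lem:pack}
A subset of $\sX$ whose points are more than $\ve$ apart in $\norm{\cdot}_{\bM}$ has at most $3^d\prod_{j=1}^d\max\{1,\sqrt{\lambda_j}/\ve\}$ elements.
\end{lemma}

\begin{lemma}[Running averages]\label{lem:mean}
Let $z_1,\dots,z_m\in[0,1]$ with $m\ge1$. Let $\bar z_k$ be the average of the first $k$ of them, and let $\bar z_0\in[0,1]$ be arbitrary. Then, for every real $a$,
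\[
 \sum_{k=1}^m(\bar z_{k-1}-z_k)^2\le\sum_{k=1}^m(a-z_k)^2+1+\ln m~.
\]
\end{lemma}

\section{Online regression with a learned metric}
Now let the examples be i.i.d., with differentiable regression function $f_0:\sX\to[0,1]$, and let $\hG_n$ be a positive semidefinite estimate of $\bG$ computed from the first $n$ examples. The algorithm of~\cite{KC} has a parameter $\alpha>0$ and works in phases of lengths $2,4,8,\dots$ Thus the phase that starts after round $n\in\{0,2,6,14,\dots\}$ lasts $n+2$ rounds. It consists of a fresh run of Algorithm~\ref{alg}, with the clock reset, on the matrix $\hM_n/\norm{\hM_n}_2$, where $\norm{\cdot}_2$ is the spectral norm and
\[
 \hM_0=\bI~,\qquad\hM_n=\hG_n+n^{-\alpha}\bI\quad(n>0)~.
\]
Of the hypotheses of~\cite[Theorem~2]{KC}, we need only the following.

\begin{assumption}\label{ass}
We have $\mu_d>0$, and there are $\delta>0$ and a sequence $\gamma_n$ such that
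\begin{enumerate}
\item for each $n$, $\norm{\hG_n-\bG}_2\le\gamma_n$ with probability at least $1-\delta$;
\item $\gamma_n\le n^{-\alpha}$ for all $n\ge n_*:=\big(\frac{d+1}{2\mu_d}\big)^{1/\alpha}$.
\end{enumerate}
\end{assumption}

The original theorem is stated for a sequence $\gamma_n$ with these two properties, with $\delta$ left implicit, and it requires $\mu_d>0$ because $n_*$ and~\eqref{eq:old} divide by $\mu_d$. Its regularity conditions on $f_0$, the noise, and the instance distribution serve only to supply item~1, with $\gamma_n\to0$, for the kernel estimator of~\cite[Theorem~1]{TWKS}. Our argument applies to any estimator.

The inflated rank $\trho_T$ in~\eqref{eq:old} is the least $r\in\{1,\dots,d-1\}$ such that
\begin{equation}\label{eq:trho}
 \mu_{r+1}+2T^{-\alpha}<\mu_1T^{-\frac2{1+r}}~,
\end{equation}
and is $d$ if there is none. Comparison with~\eqref{eq:rank} shows that $\rho_T(\bG)\le\trho_T$.

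The next lemma takes the place of the perturbation analysis.

\begin{lemma}[Comparable metrics]\label{lem:compare}
Suppose $\bG\preceq\bM\preceq c\,\bG$ with $c\ge1$. Then
\[
 L(f,\bM)\le\sqrt c\,L(f,\bG)~,\qquad\text{and}\qquad\rho_m(\bM)\le\rho_T(\bG)\quad\text{whenever }T\ge c^{d/2}m~.
\]
\end{lemma}
\begin{proof}
The eigenvalues of $\bM$ satisfy $\mu_j\le\lambda_j\le c\mu_j$. In particular $\bG/\mu_1\preceq\bM/\mu_1\preceq c\,\bM/\lambda_1$, which gives the first claim. For the second, let $r=\rho_T(\bG)$. If $r=d$ there is nothing to prove. Otherwise $c\le(T/m)^{2/d}\le(T/m)^{2/(1+r)}$, so
\[
 \frac{\lambda_{r+1}}{\lambda_1}\le c\,\frac{\mu_{r+1}}{\mu_1}<c\,T^{-\frac2{1+r}}\le m^{-\frac2{1+r}}~.
\]
Hence $\rho_m(\bM)\le r$.
\end{proof}

\begin{theorem}[Learned metric]\label{thm:main}
Suppose Assumption~\ref{ass} holds. Fix $T\ge1$, and let $\rho=\rho_T(\bG)$ and $n_0=\max\{6,(2d/\mu_d)^{1/\alpha}\}$. With probability at least $1-\delta\log_2T$, the phased algorithm satisfies
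\begin{equation}\label{eq:main}
 R_T(f)\le3n_0+5\Big(3^d(2+\ln T)+6L(f,\bG)\Big)\,T^{\frac\rho{1+\rho}}
\end{equation}
for all Lipschitz $f:\sX\to[0,1]$. In particular, $R_T(f_0)$ obeys~\eqref{eq:new}, and it obeys~\eqref{eq:old} for every $\Delta>0$, with constants that do not depend on $\Delta$.
\end{theorem}

The term $3n_0$ does not depend on $T$, like the additive term of order $n_*$ that the asymptotic notation absorbs in~\cite{KC}. Appendix~\ref{app:const} compares the constants of the two proofs.

\begin{proof}
At most $\log_2T$ phases start after a round $n$ with $n_0\le n<T$, and $n_0\ge n_*$. By a union bound, with the stated probability $\norm{\hG_n-\bG}_2\le n^{-\alpha}$ for all these $n$. We work on this event. The phases with $n<n_0$ are over by round $2n_0+2\le3n_0$, so they add at most $3n_0$ to the regret.

Consider a phase with $n_0\le n<T$, and let $m$ be the number of its rounds played by time $T$. The regularizer dominates the estimation error, and $2n^{-\alpha}\le\mu_d/d$. Therefore
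\begin{equation}\label{eq:sandwich}
 \bG\preceq\hM_n\preceq\bG+2n^{-\alpha}\bI\preceq\big(1+\tfrac1d\big)\bG~.
\end{equation}
Since $n\ge6$ we also have $m\le n+2\le\frac43n$, and so
\[
 T\ge n+m\ge\tfrac74\,m\ge\sqrt e\,m\ge\big(1+\tfrac1d\big)^{d/2}m~.
\]
Lemma~\ref{lem:compare} with $c=1+1/d\le2$ now gives $L(f,\hM_n)\le\sqrt2\,L(f,\bG)$ and $\rho_m(\hM_n)\le\rho$. Put $p=\rho/(1+\rho)\ge\frac12$. By Theorem~\ref{thm:fixed}, in which the determinant is at most $1$, the regret in this phase is at most
\[
 \big(3^d(2+\ln T)+6L(f,\bG)\big)\,m^p~.
\]
The last phase has $m\le T$. The earlier ones, taken backwards, have lengths at most $T,T/2,T/4,\dots$ Hence the terms $m^p$ sum to at most $\big(1+\sum_{k\ge0}2^{-k/2}\big)T^p\le5T^p$, which proves~\eqref{eq:main}.

Taking $f=f_0$ and applying~\eqref{eq:lip} to $\bG$ gives~\eqref{eq:new}. Finally, \eqref{eq:new} is at most~\eqref{eq:old}, because $\rho\le\trho_T$ and $\norm{\nabla_{V_\Delta^\perp}f_0}_\infty\ge0$.
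\end{proof}

\section{Conclusions and future work}
The algorithm of~\cite{KC} needs its estimate to reproduce the distances defined by $\bG$, and this is possible even when the eigenvectors of $\bG$ cannot be identified. Arguing directly with distances shortens the proof and removes the eigenvalue separation from the bound.

One limitation of the original theorem remains. An effective rank $r<d$ helps only for horizons between the start-up time and $(\mu_1/\mu_{r+1})^{(1+r)/2}$, a range that may be empty when $\alpha$ is small. It would be useful to have guarantees that do not degrade as $\mu_d\to0$. The first two inequalities of~\eqref{eq:sandwich} hold for singular $\bG$ as well, and are a natural starting point.

\appendix

\section{Proofs from Section~\ref{sec:fixed}}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
Let $E$ be the centered ellipsoid with semi-axis $\max\{\sqrt{\lambda_j},\ve\}$ along $\bv_j$. It contains both $\bM^{1/2}\sX$ and $\ve\sX$. As $\bx$ ranges over the given set, the Euclidean balls of radius $\ve/2$ around $\bM^{1/2}\bx$ are disjoint and lie in $E+\frac12E=\frac32E$. The stated bound is the volume of $\frac32E$ divided by that of one ball.
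\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
Let $Q_k=\min_a\sum_{i\le k}(a-z_i)^2$, with $Q_0=0$. Then $\sum_{i<k}(a-z_i)^2=Q_{k-1}+(k-1)(a-\bar z_{k-1})^2$. Adding $(a-z_k)^2$ and minimizing over $a$ gives
$Q_k=Q_{k-1}+(1-\frac1k)(\bar z_{k-1}-z_k)^2$.
Thus $(\bar z_{k-1}-z_k)^2\le Q_k-Q_{k-1}+\frac1k$, and summing over $k$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Write $L=L(f,\bM)$ and $p=\rho/(1+\rho)\ge\frac12$, and take $S$ and the lists as they stand after round $T$. Each round either creates a center, at a cost of at most $1$, or joins exactly one list. On the rounds of $J_s$ the algorithm plays running averages, so by Lemma~\ref{lem:mean} it loses at most $1+\ln T$ more than the constant $f(\bx_s)$. For $t\in J_s$ we have $\ell_t(f(\bx_s))-\ell_t(f(\bx_t))\le2|f(\bx_s)-f(\bx_t)|\le2L\ve_t$. Hence
\[
 R_T(f)\le(2+\ln T)\,|S|+2L\sum_{t=1}^T\ve_t~.
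\]
Since $\rho_t(\bM)\le\rho$, we have $\sum_t\ve_t\le\sum_tt^{p-1}\le T^p/p\le2T^p$.

It remains to count the centers. The radii need not be monotone, so let $\ve=\ve_\tau$ be the smallest of $\ve_1,\dots,\ve_T$, and let $r=\rho_\tau(\bM)\le\rho$. The centers are more than $\ve$ apart. Let $k$ be the number of eigenvalues that are at least $\ve^2$. Then $k\ge\kappa$ because $\ve\le\ve_T$, and $k\le r$ by~\eqref{eq:rank}. As $\ve$ and all $\lambda_j$ are at most $1$, Lemma~\ref{lem:pack} gives
\[
 |S|\le3^d\sqrt{\tdet_k(\bM)}\,\ve^{-k}\le3^d\sqrt{\tdet_\kappa(\bM)}\,\ve^{-r}~,
\]
and $\ve^{-r}=\tau^{r/(1+r)}\le T^p$.
\end{proof}

\section{Remarks on the constants}\label{app:const}
These remarks are not used in the proofs above.

\paragraph{Start-up cost.}
We have $n_0\le\max\{6,4^{1/\alpha}n_*\}$, and the factor $4^{1/\alpha}$ only pays for the improved exponent. With $\trho_T$ in place of $\rho$, the bound~\eqref{eq:main} holds for $n_0=\max\{6,3n_*\}$ and larger absolute constants, by an argument in the spirit of~\cite[Lemma~5]{KC}.

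Indeed, let $3n_*\le n<T$. Then $2n^{-\alpha}\le2\mu_d$, so Lemma~\ref{lem:compare} with $c=3$ controls the Lipschitz constant. Also $n^\alpha\ge\alpha d/\mu_d$, because $3^\alpha\ge2\alpha$. If $r=\trho_T<d$, the function $H(x)=(\mu_{r+1}+2x^{-\alpha})x^{2/(1+r)}$ therefore satisfies $xH'(x)/H(x)\ge2/d-2\alpha x^{-\alpha}/\mu_d\ge0$ for $x\ge n$. By~\eqref{eq:trho}, $H(n)\le H(T)<\mu_1$. The first two inequalities of~\eqref{eq:sandwich} then give $\rho_n(\hM_n)\le\trho_T$, which is also trivially true if $\trho_T=d$. Apply Theorem~\ref{thm:fixed} to the first $\min\{m,n\}$ rounds of the phase, pay at most $2$ for the rest, and sum as before.

\paragraph{Dimension.}
Our factor $3^d$ replaces the $12^d$ in the last step of the proof of~\cite[Theorem~2]{KC}. For a fixed metric, the appendix of~\cite{KC} displays a constant depending only on the effective rank, but some dependence on $d$ is necessary. Take $T$ divisible by $3$, $d>T$, and $\lambda_2=\dots=\lambda_d=0.9/T$, so that $\rho_t(\bM)=1$ for $t\le T$. Let $f$ and all labels be zero. Present $\bv_1$ for $2T/3$ rounds, followed by $\bv_2,\bv_3,\dots$ Each of these later rounds creates a center, since $1.8/T>1/t=\ve_t^2$. All but the first of them are predicted from an empty list, so the regret is at least $(T/3-1)/4$.

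\paragraph{Unbounded noise.}
If the labels and the values of $f$ lie in an interval of length $B$ containing $[0,1]$, the same proofs give the bounds multiplied by $B^2$. For $f=f_0$ and uniformly subgaussian noise, this holds over $T$ rounds with $B=\mathcal{O}\big(1+\sqrt{\ln(T/\delta)}\big)$ and probability $1-\delta$. Dropping the requirement $y_t\in[0,1]$ thus costs one more logarithmic factor.

\end{document}
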